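# Approximating Phylogenetic Likelihoods with Site-Dependence for Any Number of Taxa

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood of $m$ aligned sequences of length $n$ on a phylogenetic tree, when the substitution rate at each site depends on a bounded number of other sites, contiguous or not. We give a deterministic algorithm that approximates this likelihood to any relative error $\epsilon$, provided that each branch is shorter than a constant. Its cost is exponential only in a local measure of how strongly the substitutions cluster. On alignments generated by evolution, even under a different model and on a nearby tree, it runs with high probability in time polynomial in $n$, $m$ and $1/\epsilon$. The depth of the tree is unrestricted. Earlier guarantees covered two sequences differing at $O(\sqrt n)$ sites. We also show that a condition on the data is necessary: for the CpG model with any nontrivial interaction, approximating the likelihood of a given tree is NP-hard. The algorithm rests on a linear programming method for polymer models whose Peierls condition fails in rare regions.

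## 1. Introduction

### 1.1 Problem

Let $\mathscr A$ be an alphabet of size $a$. In a *dependent site model* (DSM) on $\mathscr A^n$, site $i$ changes to $b\ne x_i$ at a rate $\tilde\gamma_i(b;\tilde x_i)$. Here $\tilde x_i$ lists the letters in a set of sites $\mathcal C_i\ni i$, the *context* of $i$. Write $\tilde{\mathbf Q}$ for the rate matrix and $p_t(\mathbf y\mid\mathbf x)=(e^{t\tilde{\mathbf Q}})_{\mathbf x,\mathbf y}$.

Let $\mathcal T$ be a tree with root $o$. Each node $v\ne o$ is joined to its parent $v^-$ by a branch of length $t_v>0$, which we also call $v$. An *alignment* $\mathbf Y$ gives the sequences at $m$ observed nodes. A *history* $\sigma$ extends it by assigning a sequence $\sigma_v$ to every node. For a root distribution $\rho$, the likelihood is

$$L=\sum_\sigma\rho(\sigma_o)\prod_{v\ne o}p_{t_v}(\sigma_v\mid\sigma_{v^-}).\tag{1}$$

For independent sites, Felsenstein's pruning algorithm [7] computes (1) in linear time. It does not apply to CpG mutability [13, 15], or to dependence between sites that are in contact in a protein [21]. Inference under these models has relied on Markov chain Monte Carlo [13, 15, 21], on Markov or variational approximations [16, 25], and on special solvable families [1].

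Relative error guarantees for general DSMs were obtained by Mathews and Schmidler. They treat two sequences at Hamming distance $r=O(\sqrt n)$, separated by time $O(r/n)$. Their importance sampler [17] costs $e^{O(r)}$. Their sequential Monte Carlo algorithm [18] is exponential only in the largest cluster of mutations with overlapping contexts. Both papers are motivated by inference on trees, and [17] asks whether the restriction on $r$ can be relaxed. Even a perfect algorithm for two sequences, however, leaves the sum over ancestral sequences in (1). To our knowledge, no polynomial-time guarantee and no hardness result was known for that sum.

We prove both. Our main result is a deterministic approximation scheme for (1) that allows any number of taxa, any context structure of bounded degree, and a constant substitution density on every branch. It runs in polynomial time on typical data. For worst-case data we prove NP-hardness already for the CpG model, however weak the interaction. Unlike the hardness of finding the best tree [22], this concerns one evaluation on a given tree.

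The difficulty is that typical alignments contain rare regions, of size up to order $\log(nm)$, where the ancestral letters are ambiguous and strongly coupled. These regions violate the convergence condition used by cluster expansion algorithms [12]. One also cannot enumerate a ball of logarithmic radius around them, since it may contain a polynomial number of variables. Helmuth et al. [11] overcame a related obstacle for the random field Ising model, and raised the challenge of treating high-temperature islands in a low-temperature sea. Ancestral sequences on a tree with short branches present a problem of that kind.

We solve it with a linear program for the marginals on small connected sets. Its correctness follows by applying van den Berg's two-copy exchange argument [26] to feasible points of the program, which need not come from a probability distribution. Linear programming was introduced to approximate counting by Moitra [19] and developed further in [3, 8], where the programs encode couplings. Our program instead combines local consistency constraints [24] with local Gibbs equations, as in [4], and one unconditional tail bound. Equilibrium disagreements have also recently been used for low-temperature sampling [9]. Our comparison of two histories follows the counting idea behind threshold proofs for error correction [5].

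Section 2 fixes notation and Section 3 states the results. Section 4 proves them, and Section 5 discusses their limits. Appendices A and B contain supporting proofs for the algorithm and the lower bound.

## 2. Background and Notation

### 2.1 Notation

We take $\rho(\mathbf x)=\prod_i\rho_i(\tilde x_i)$ with $\rho_i>0$. This includes independent letters and Markov chains. It also includes Gibbs distributions, up to their normalizing constant.

**Assumption 1.** Each context has at most $k+1$ sites, and each site lies in at most $k+1$ contexts. For some $\beta>0$, all rates lie in $[\beta,1/a]$, and $\min\rho_i\ge\beta\max\rho_i$ for all $i$.

The upper bound $1/a$ only fixes the unit of time. We treat $a,k,\beta$ as constants. Input numbers are rational and written in binary.

A tree is *binary* if every node has at most two children and every unobserved node has exactly two. One example is a single branch with both ends observed, for which $L=\rho(\mathbf x)p_t(\mathbf y\mid\mathbf x)$.

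A *cell* is a pair $(v,i)$ of a node and a site. Its parent cell is $(v^-,i)$. Write $i\sim j$ if the sites $i,j$ lie in a common context; in particular $i\sim i$. Distinct cells $(u,i)$ and $(v,j)$ are *adjacent* if $i\sim j$ and the nodes $u,v$ are equal or joined by a branch. For a binary tree, this graph has at most $N$ vertices and degree at most $D$, where

$$N:=2nm,\qquad D:=4(k+1)^2.$$

Let $M(\sigma)$ be the set of cells whose letter under $\sigma$ differs from that of the parent cell. The notation $\tilde O$ hides factors polynomial in $\log(N/\epsilon)$ and in the largest bit length of an input number.

### 2.2 Uniformization

Give each site a unit-rate Poisson clock on each branch. When its clock rings, site $i$ moves to $b\neq x_i$ with probability $\tilde\gamma_i(b;\tilde x_i)$, and otherwise stays. Every letter, including the current one, has probability at least $\beta$.

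An *augmented history* is a pair $\omega=(\sigma,R)$, where $R\supseteq M(\sigma)$ is the set of non-root cells whose clocks ring. Let $P(\omega)$ be its probability, so that $L=\sum_\omega P(\omega)$. A *block* of $R$ is a connected component of the cells of $R$ at a single node.

The context of a ringing site contains only sites of its own block and sites that do not ring. Blocks on the same branch therefore evolve independently, and

$$P(\omega)=e^{-n\sum_vt_v}\,\rho(\sigma_o)\prod_{\text{blocks }I\text{ of }R}q_I(\sigma).\tag{2}$$

To define $q_I$ for a block at $v$, start from $\sigma_{v^-}$ and freeze the sites outside $I$. Then $e^{-t_v|I|}q_I(\sigma)$ is the probability that all clocks of $I$ ring and its sites end with the letters of $\sigma_v$. Thus $q_I$ depends only on cells in or adjacent to $I$. Conditioning on the ring times and considering the last ring at each site gives, for $t_v\le1$,

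$$(\beta t_v)^{|I|}\le q_I(\sigma)\le(2t_v)^{|I|}.\tag{3}$$

### 2.3 Polymer Models

Consider a graph on a vertex set $V$ with degree at most $D$, where $D\ge2$. Write $\bar S$ for a set $S$ together with its neighbors. At most $(eD)^s$ connected sets of size $s$ contain a given vertex [2, Lemma 2.1], and they can be listed in $e^{O(s)}$ steps.

A *polymer* is a nonempty connected set $\Gamma$, and it carries a weight $w(\Gamma)\ge0$. For any $X\subseteq V$, let $w(X)$ be the product of the weights of its components, with $w(\emptyset)=1$. For $U\subseteq V$ put

$$Z(U)=\sum_{X\subseteq U}w(X).$$

## 3. Main Results

**Assumption 2.** The tree is binary, and $t_v\le g$ for every branch, for a given $g\in(0,1)$.

This bounds individual branches only. Distant taxa may differ at most of their sites.

A change on a very short branch is less likely than one on a branch of length $g$. We therefore assign it the cost $\ell_v=\lfloor\log t_v/\log g\rfloor\ge1$, so that $t_v\ge g^{2\ell_v}$. For a set of cells $S$, let

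$$h_\sigma(S)=\sum_{(v,i)\in S\cap M(\sigma)}\ell_v.$$

If all branch lengths lie in $(g^2,g]$, this counts the changes in $S$.

**Definition 1.** The *mutation excess* of the alignment is

$$\kappa=\kappa(\mathcal T,\mathbf Y)=\min_\sigma\max_S\Big\{h_\sigma(S)-\frac{|S|}{200}\Big\},\tag{4}$$

where $S$ ranges over connected sets of cells, including the empty set.

The excess is small when some history explains the data without a large, dense cluster of changes. The total number of changes may be of order $N$.

**Theorem 1.** *There are constants $g_0>0$ and $c<\infty$, depending only on $a,k,\beta$, such that the following holds under Assumptions 1 and 2 with $g\le g_0$. For every alignment and every $\epsilon\in(0,1)$, a deterministic algorithm computes $\hat L$ with $e^{-\epsilon}\le\hat L/L\le e^\epsilon$ in time*

$$\tilde O\Big(N\,e^{c\kappa}\,(N/\epsilon)^{c/\log(1/g)}\Big).$$

*In the same time, a randomized algorithm samples the ancestral sequences from their joint posterior with total variation error at most $\epsilon$. Neither algorithm needs to be given $\kappa$.*

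For two sequences and $g=t$ we have $\kappa\le r$. Theorem 1 thus recovers the $e^{O(r)}$ bound of [17] deterministically. The excess is not comparable, instance by instance, with the cluster size in [18]. Its advantage is that it stays logarithmic on trees of any size.

Inference requires likelihoods at wrong parameters and on wrong trees, so we prove this in a form that allows both.

**Definition 2.** Let $\mathcal T$ and $\mathcal T^\circ$ have the same observed nodes, and let $d\ge1$ be an integer. Given a map $\varphi$ from the nodes of $\mathcal T$ to those of $\mathcal T^\circ$, let $\pi_v$ be the path from $\varphi(v^-)$ to $\varphi(v)$. We call $\mathcal T$ *$d$-close* to $\mathcal T^\circ$ if some $\varphi$ fixes the observed nodes and satisfies:

1. each $\pi_v$ has at most $d$ branches;
2. each branch of $\mathcal T^\circ$ lies on at most $d$ of these paths;
3. $t_v\ge(t^\circ_u)^d$ for every branch $u$ of $\pi_v$.

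For example, $\mathcal T$ may have the topology of $\mathcal T^\circ$ and any lengths $t_v\ge(t_v^\circ)^d$. If all lengths lie in $[g^3,g]$, any number of disjoint nearest neighbor interchanges gives a $3$-close tree.

**Theorem 2.** *For every $d$ there is $g_1=g_1(k,d)>0$ with the following property. Fix contexts as in Assumption 1, and let $\mathcal T^\circ$ satisfy Assumption 2 with $g\le g_1$. Generate $\mathbf Y$ on $\mathcal T^\circ$ by any process in which sites change only at the rings of independent unit-rate Poisson clocks. Then, with probability at least $1-\delta$,*

$$\kappa(\mathcal T,\mathbf Y)\le\frac{2d^2\log(N/\delta)}{\log(1/g)}$$

*simultaneously for all $d$-close trees $\mathcal T$ satisfying Assumption 2. If also $g\le g_0$, then on this event the algorithms of Theorem 1 run in time*

$$\tilde O\Big(N\,\big(N/(\epsilon\delta)\big)^{c(2d^2+1)/\log(1/g)}\Big)$$

*for all these trees, and for all rates and root distributions satisfying Assumption 1.*

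The generating process may be any DSM with exit rate at most one per site, whatever its contexts. For fixed $g$ the running time is polynomial in $n$, $m$ and $1/\epsilon$, and the exponent of $N$ tends to one as $g\to0$. Even for two sequences, this replaces $r=O(\sqrt n)$ by $r=\Theta(n)$ for typical data.

The remaining results show that the dependence on the data cannot be removed. As in [17], the *CpG model* has rates

$$\tilde\gamma_i(b;\tilde x_i)=\gamma(b;x_i)\,\lambda^{\mathbf 1(x_{i-1}x_i=\mathtt{CG})+\mathbf 1(x_ix_{i+1}=\mathtt{CG})},\tag{5}$$

where an indicator involving a missing neighbor is zero. After rescaling time, it satisfies Assumption 1. We call $\gamma$ *strand symmetric* if it is invariant under the complementation $\mathtt A\leftrightarrow\mathtt T$, $\mathtt C\leftrightarrow\mathtt G$. The Jukes–Cantor and Kimura rates are examples.

**Theorem 3.** *Fix positive, rational, strand symmetric rates $\gamma$, a positive rational $\lambda\ne1$, and $g,\delta\in(0,1)$. Under the CpG model with uniform root distribution, it is NP-hard to approximate $L$ within a factor $2^{N^{1-\delta}}$. This holds for trees that satisfy Assumption 2 and are observed only at the leaves.*

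At $\lambda=1$ pruning is exact, so this determines the worst-case complexity for every $\lambda$. The exponential dependence on $\kappa$ is also essentially optimal.

**Theorem 4.** *There are constants $k,\beta$ such that the following holds for two-letter models satisfying Assumption 1 and any $t\in(0,\beta]$. It is NP-hard to approximate $p_t(\mathbf y\mid\mathbf x)$ within a factor $2^r$, where $r=d_H(\mathbf x,\mathbf y)$. Under the exponential time hypothesis, this cannot be done in time $\exp(r^{1-\delta})\,\mathrm{poly}(n)$ for any $\delta>0$.*

## 4. Proofs of Main Results

### 4.1 Approach

We expand the likelihood around a most parsimonious history. Connected deviations from it are the polymers. A large deviation needs many extra clock rings, so its weight is small unless the reference history has many changes nearby. The excess limits this exception and leads to the bound

$$w(Y)\le\theta^{\,|Y|-|S|/4-B}\qquad\text{whenever }Y\subseteq S\text{ and }S\text{ is connected},\tag{6}$$

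with $\theta$ small and $B=O(1+\kappa)$.

Condition (6) allows polymers of size up to order $B$ to have very large weights. Section 4.2 shows that it nevertheless suffices for an algorithm. Section 4.3 verifies it for the likelihood.

### 4.2 A General Result for Polymer Models

**Theorem 5.** *Suppose that a polymer model satisfies (6) with $0<\theta\le(4D)^{-16}$ and $B\ge0$. For $\zeta\in(0,1)$, let*

$$K=\Big\lceil16B+\frac{8\log(32/\zeta)}{\log(1/\theta)}\Big\rceil.$$

*For any $v\in U\subseteq V$, the ratio $Z(U\setminus v)/Z(U)$ can be computed within a factor $e^{\pm\zeta}$ from any feasible point of a linear program with $e^{O(K)}$ variables and constraints. The program uses only the weights of polymers with fewer than $K$ vertices.*

We work in the graph induced on $U$, which inherits (6). Let $X$ have law $\nu(X)=w(X)/Z(U)$. The required ratio is $\nu(v\notin X)$.

**Lemma 1.** *If $H\ni v$ is connected and $|H|=K$, then*

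$$\nu\big(|X\cap H|\ge K/2\big)\le\tau:=2\theta^{-B}(2eD\theta^{1/4})^K.$$

*Proof.* Let $Y$ be the union of the components of $X$ that meet $H$, and put $S=H\cup Y$. Then $S$ is connected, contains $v$, and has size $s\ge K$. On the stated event $|S\setminus Y|\le K/2$, so $|Y|\ge s/2$. By (6), $w(Y)\le\theta^{s/4-B}$.

A fixed set $Y$ is a union of components of $X$ with probability at most $w(Y)$. Indeed, on that event $w(X)=w(Y)w(X\setminus Y)$, and the map $X\mapsto X\setminus Y$ is injective. There are at most $(2eD)^s$ pairs $(S,Y)$ with $|S|=s$. Summing over $s\ge K$ proves the claim, since $2eD\theta^{1/4}\le1/2$. ∎

The program has a variable $f_S(A)$ for each connected $S\ni v$ with $|S|\le(D+1)K$ and each $A\subseteq S$. Fix a rational $\tau'\in[\tau,2\tau]$. The constraints are as follows.

**(L1)** Each $f_S$ is a probability distribution on the subsets of $S$. If $S\subset S'$, then $f_S$ is the image of $f_{S'}$ under $A\mapsto A\cap S$.

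**(L2)** For connected $H\ni v$ with $|H|<K$ and every $A\subseteq H$,
$$f_{\bar H}(A)=w(A)f_{\bar H}(\emptyset).$$

**(L3)** For connected $H\ni v$ with $|H|=K$,
$$\sum_{A\subseteq H,\ |A|\ge K/2}f_H(A)\le\tau'.$$

The true marginals $f_S(A)=\nu(X\cap S=A)$ are feasible. For (L2), note that $\nu(X\cap\bar H=A)=w(A)Z(U\setminus\bar H)/Z(U)$ when $A\subseteq H$. For (L3), use Lemma 1.

The next lemma is the key step.

**Lemma 2.** *Any two feasible points $f,f'$ satisfy*

$$\big|f_{\{v\}}(\emptyset)-f'_{\{v\}}(\emptyset)\big|\le2\tau'(eD)^K.$$

*Proof.* Order the vertices. We grow a random explored set $S$ with subsets $A,A'$, and write $H=A\cup A'$. Start with $S=\{v\}$, and draw $A\sim f_S$ and $A'\sim f'_S$ independently.

Stop if $|H|=K$, or if no vertex outside $S$ is adjacent to $H$. Otherwise let $u$ be the first such vertex. Extend $A$ to $S\cup u$ using the conditional law under $f_{S\cup u}$, independently extend $A'$ using $f'_{S\cup u}$, and add $u$ to $S$.

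If $H$ is empty after the first draw, the process stops at once. Otherwise $H$ remains connected and $v\in H\subseteq S\subseteq\bar H$. Hence $S$ is connected with $|S|\le(D+1)K$, and all required variables exist.

Each terminal pair $(A,A')$ is reached by exactly one trajectory. By (L1), the conditional probabilities along it multiply to $f_S(A)f'_S(A')$, where $S$ is the terminal explored set. The difference to be bounded is the expectation of

$$\xi=\mathbf 1(v\notin A)-\mathbf 1(v\notin A').$$

If the terminal set $H$ is empty, then $\xi=0$. If $0<|H|<K$, then $S=\bar H$. By (L2), each pair with $A\cup A'=H$ then has probability

$$w(A)\,w(A')\,f_{\bar H}(\emptyset)\,f'_{\bar H}(\emptyset).$$

Exchanging $A$ and $A'$ preserves this probability and reverses the sign of $\xi$. These outcomes therefore contribute zero.

Finally, fix $H$ of size $K$. For $A\subseteq H\subseteq S$, (L1) gives $f_S(A)\le f_H(A)$. The probability of ending at $H$ is therefore at most

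$$\sum_{A\cup A'=H}f_H(A)f'_H(A')\le2\tau',$$

by (L3), since one of $A,A'$ has at least $K/2$ elements. There are at most $(eD)^K$ such sets $H$, and $|\xi|\le1$. ∎

*Proof of Theorem 5.* Return $f_{\{v\}}(\emptyset)$. Since $2e^2D^2\theta^{1/8}\le1$, Lemma 2 bounds the additive error by $8\theta^{K/8-B}$.

Splitting according to the component of $v$ gives

$$Z(U)=Z(U\setminus v)+\sum_{\Gamma\ni v}w(\Gamma)Z(U\setminus\bar\Gamma).\tag{7}$$

By (6), $w(\Gamma)\le\theta^{3|\Gamma|/4-B}$, so $\sum_{\Gamma\ni v}w(\Gamma)\le\theta^{-B}$. Hence $Z(U\setminus v)/Z(U)\ge\theta^B/2$. The relative error is at most $16\theta^{K/8-2B}\le\zeta/2$, which suffices. ∎

### 4.3 Proof of Theorem 1

Set

$$g_0=\min\Big\{(4D)^{-64},\ \big(\beta^{k+2}/(8a)\big)^4\Big\},\qquad\theta=g^{1/4}.$$

Use Sankoff's linear-time dynamic program [23] to find a history $\sigma^*$ of minimum total cost. Write $M^*=M(\sigma^*)$ and $h^*=h_{\sigma^*}$. This history need not attain (4), but it is sparse enough. Lemmas 3, 4 and 6 below are proved in Appendix A.

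**Lemma 3.** *In time $\tilde O(Ne^{O(\kappa)})$ one can find a positive integer $B\le192\kappa+1$ such that, for every connected $S$,*

$$h^*(S)\le|S|/48+B/96.\tag{8}$$

Take $\omega^*=(\sigma^*,M^*)$ as the reference. Let $\Delta(\omega)$ be the set of cells at which $\omega$ and $\omega^*$ differ, in the letter or in whether the clock rings. Let $X(\omega)$ be the union of $\Delta(\omega)$ with all components of $M^*$ that meet it or are adjacent to it. For a polymer $\Gamma$ of the cell graph, define

$$w(\Gamma)=\sum_{\omega:\,X(\omega)=\Gamma}\frac{P(\omega)}{P(\omega^*)}.$$

**Lemma 4.** *Let $\Gamma_1,\dots,\Gamma_j$ be the components of $X(\omega)$. Let $\omega_l$ agree with $\omega$ on $\Gamma_l$ and with $\omega^*$ elsewhere. Then $X(\omega_l)=\Gamma_l$, and*

$$\frac{P(\omega)}{P(\omega^*)}=\prod_l\frac{P(\omega_l)}{P(\omega^*)}.$$

*Every family of augmented histories whose sets $X(\omega_l)$ are disjoint, nonadjacent polymers arises from exactly one $\omega$. Consequently $L=P(\omega^*)Z(V)$, where $V$ is the set of cells.*

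**Lemma 5.** *Every polymer satisfies $w(\Gamma)\le\frac12\theta^{|\Gamma|-12h^*(\Gamma)}$.*

*Proof.* Let $\omega=(\sigma,R)$ have $X(\omega)=\Gamma$, and let $F$ be the set of cells where $\sigma\ne\sigma^*$. Cells of $F$ are unobserved, so they have $2|F|$ child cells in total. At least $|F|$ of these lie outside $F$.

At such a child cell the two histories agree, while at its parent they differ. The cell therefore lies in $M(\sigma)\cup M^*\subseteq R\cup M^*$. It also lies in $\Gamma$: either it is in $M^*$ and adjacent to $\Delta(\omega)$, or it is in $R\setminus M^*\subseteq\Delta(\omega)$.

Since also $\Gamma\setminus F\subseteq R\cup M^*$, we obtain $|\Gamma|\le2|\Gamma\cap(R\cup M^*)|$. Thus

$$|\Gamma\cap R|\ge|\Gamma|/2-h^*(\Gamma).$$

Blocks outside $\Gamma$ cancel in $P(\omega)/P(\omega^*)$, as shown in the proof of Lemma 4. At most $(k+1)|\Gamma|$ root factors change. By (2), (3) and $t_v\ge g^{2\ell_v}$,

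$$\frac{P(\omega)}{P(\omega^*)}\le\frac{\beta^{-(k+1)|\Gamma|}(2g)^{|\Gamma\cap R|}}{\prod_{(v,i)\in\Gamma\cap M^*}\beta t_v}\le\big(2\beta^{-(k+2)}\big)^{|\Gamma|}g^{|\Gamma|/2-3h^*(\Gamma)}.$$

There are at most $(2a)^{|\Gamma|}$ choices of $\omega$. The claim follows from $4a\beta^{-(k+2)}\theta\le1/2$. ∎

**Lemma 6.** *Let $K>B$. Each ratio $P(\omega)/P(\omega^*)$ with $X(\omega)$ connected and of size less than $K$ can be computed within $e^{\pm\zeta}$ in time $e^{O(K)}$, up to factors polynomial in $\log(N/\zeta)$ and the input precision. The same holds for $w(\Gamma)$ with $|\Gamma|<K$, and for $P(\omega^*)$ at $N$ times this cost.*

*Proof of Theorem 1.* Put $\zeta=\epsilon/(10N^2)$ and take $K$ from Theorem 5. Then

$$K=O\Big(1+\kappa+\frac{\log(N/\epsilon)}{\log(1/g)}\Big).$$

Replace the weights of polymers smaller than $K$ by the rational approximations of Lemma 6. Leave the other weights unchanged; they are never evaluated. This changes $Z(V)$ by a factor within $e^{\pm N\zeta}$.

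The factor $1/2$ in Lemma 5 absorbs the rounding. For $Y\subseteq S$ with $S$ connected, (8) therefore gives

$$w(Y)\le\theta^{|Y|-12h^*(S)}\le\theta^{|Y|-|S|/4-B}.$$

So Theorem 5 applies. Deleting cells one at a time writes $1/Z(V)$ as a product of at most $N$ ratios $Z(U\setminus v)/Z(U)$. Compute each by polynomial-time linear programming. By Lemmas 4 and 6, this yields $L$ within $e^{\pm(2N+1)\zeta}$ in the stated time.

To sample, start from $U=V$ and choose one term of (7) with probability proportional to its value. Either delete $v$, or record $\Gamma$ as a component and delete $\bar\Gamma$. Repeat until $U$ is empty. With exact probabilities, this samples the polymer model.

At each step, omit the polymers with $|\Gamma|\ge K$. Their total probability is at most $2\theta^{-B}(eD\theta^{3/4})^K\le\zeta$. Each remaining probability is a known weight times at most $\min\{N,(D+1)K\}$ ratios covered by Theorem 5. Normalizing the estimates incurs total variation error at most $(2N+1)\zeta$ per step.

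Finally, draw each $\omega_l$ by enumeration and combine them as in Lemma 4. Including the rounding of the weights, the total error is at most $5N^2\zeta<\epsilon$. ∎

### 4.4 Proof of Theorem 2

Put $\eta=1/(200d(d+1))$ and $g_1=(4eD)^{-2d/\eta}$. On $\mathcal T^\circ$, define $\ell_u^\circ=\lfloor d\log t_u^\circ/\log g\rfloor$. Let $h^\circ(S)$ be the sum of $\ell^\circ_u$ over the cells $(u,i)\in S$ whose clocks ring.

Clocks ring independently, with probabilities at most $t_u^\circ\le g^{\ell_u^\circ/d}$. Hence $\mathbb E\,g^{-h^\circ(S)/(2d)}\le2^{|S|}$. For $z\ge0$, Markov's inequality gives

$$\Pr\big(h^\circ(S)>\eta|S|+z/d\big)\le(2eD)^{-|S|}g^{z/(2d^2)}.$$

There are at most $N(eD)^s$ connected sets of size $s$. So, outside an event of probability at most $Ng^{z/(2d^2)}$, every connected set $S$ of cells of $\mathcal T^\circ$ satisfies $h^\circ(S)\le\eta|S|+z/d$. The rest of the argument is deterministic.

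Let $\mathcal T$ be $d$-close to $\mathcal T^\circ$. Define a history by letting $\sigma_v$ be the true sequence at $\varphi(v)$, and let $\pi_o$ consist of the single node $\varphi(o)$. For a connected set $S$ of cells of $\mathcal T$, put

$$S^\circ=\{(u,i):\ (v,i)\in S,\ u\text{ a node of }\pi_v\}.$$

Then $|S^\circ|\le(d+1)|S|$. The set $S^\circ$ is connected because $\pi_v$ and $\pi_{v^-}$ share a node.

If $(v,i)\in M(\sigma)$, then site $i$ rings on some branch $u$ of $\pi_v$, and $\ell_v\le\ell_u^\circ$. Charge the change to $(u,i)$. Each cell is charged at most $d$ times, so

$$h_\sigma(S)\le d\,h^\circ(S^\circ)\le|S|/200+z.$$

Thus $\kappa\le z$ for all these trees. Take $z=2d^2\log(N/\delta)/\log(1/g)$ and apply Theorem 1. ∎

### 4.5 Proof of Theorem 3

We reduce from minimizing the number of unsatisfied clauses in a 2-CNF formula with two distinct variables per clause. This is NP-hard: encode each edge $jj'$ of a maximum cut instance [10] by the clauses $j\vee j'$ and $\neg j\vee\neg j'$.

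Let there be $r$ clauses and $q\le2r$ variables, and let $\mathrm{opt}$ be the minimum. By adding clauses on new variables, we may assume that $r$ is large and odd. Number the sites $0,\dots,r+1$, so that $n=r+2$.

For sequences at Hamming distance $s$, let $\Psi(\mathbf x,\mathbf y)=(\tilde{\mathbf Q}^s)_{\mathbf x,\mathbf y}/s!$. This is the product of the rates along a shortest path, averaged over the $s!$ orders of the changes. It lies between $e^{-O(n)}$ and $e^{O(n)}$. Lower powers of $\tilde{\mathbf Q}$ vanish at $(\mathbf x,\mathbf y)$, and $\|\tilde{\mathbf Q}\|_\infty=O(n)$. The exponential series therefore gives, for $t\le1$,

$$p_t(\mathbf y\mid\mathbf x)=t^s\,\Psi(\mathbf x,\mathbf y)(1+\xi),\qquad|\xi|\le te^{O(n)}.\tag{9}$$

Mathews and Schmidler [17] identified the order of changes as the source of variance in their sampler. We use the same effect to force a whole ancestral sequence into one of two patterns. Let

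$$\mathbf y^{\mathtt C}=\mathtt C\,\mathtt C^r\,\mathtt G,\qquad\mathbf y^{\mathtt G}=\mathtt C\,\mathtt G^r\,\mathtt G,\qquad F(\mathbf x)=p_t(\mathbf y^{\mathtt C}\mid\mathbf x)\,p_t(\mathbf y^{\mathtt G}\mid\mathbf x).$$

**Lemma 7.** *There is $c_1=c_1(\lambda)>0$ such that the following holds for large odd $r$ and $t\le2^{-n^2}$. There are $\mathbf x^0,\mathbf x^1\in\mathtt C\{\mathtt C,\mathtt G\}^r\mathtt G$, differing at all sites $1,\dots,r$, with*

$$F(\mathbf x^0)=F(\mathbf x^1)=:F_*,\qquad F(\mathbf x)\le(1-c_1)F_*\quad\text{for all other }\mathbf x.$$

*The two sequences are explicit, and $F_*$ can be computed with relative error $te^{O(n)}$ in polynomial time.*

The proof is in Appendix B.

**The tree.** Fix an integer $p>\max\{4,6/\delta\}$. Put $W=n^p$, $t=2^{-W}$ and $J=n^4W$. We first build a multifurcating tree in which all branches have length $t$.

The root $o$ has children $v_1,\dots,v_q$, and $v_j$ has a child $u_j$. Attach to each $u_j$ a total of $J$ pairs of *forcing leaves*, each pair labeled $\mathbf y^{\mathtt C},\mathbf y^{\mathtt G}$. The sequence $\mathbf x^s$ at $u_j$ will represent the value $s$ of variable $j$.

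Suppose that clause $i$ is satisfied when variable $j$ has value $s$ or variable $j'$ has value $s'$. At site $i$, declare the following letters *allowed*.

| Node | $v_j$ | $v_{j'}$ | $o$ and every other $v_l$ |
|---|---|---|---|
| Allowed letters | $x_i^s,\ \mathtt A$ | $x_i^{s'},\ \mathtt T$ | $\mathtt A,\ \mathtt T$ |

Attach $q+2$ pairs of leaves to each of $o,v_1,\dots,v_q$. At each clause site, the two leaves of a pair show the two allowed letters of their parent. All these leaves begin with $\mathtt C$ and end with $\mathtt G$.

**Counting changes.** Fix a truth assignment, place the corresponding sequences at the $u_j$, and minimize the number of changes off the forcing leaves. The end sites need no changes. A disallowed letter costs $q+2$ extra changes on leaf branches and saves at most $\max\{q,2\}$ elsewhere. So a minimizer uses only allowed letters.

At site $i$, the leaves then contribute $(q+1)(q+2)$ changes. Each of the $q-2$ variables outside the clause contributes one, since $v_l$ can copy $o$ but cannot match $u_l$.

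It remains to consider the path $u_j,v_j,o,v_{j'},u_{j'}$. No two consecutive branches of it can both be unchanged, so it needs at least two changes. There are three cases.

- If the first literal holds, the letters $(x_i^s,\mathtt T,\mathtt T)$ at $(v_j,o,v_{j'})$ give two changes.
- If the second holds, $(\mathtt A,\mathtt A,x_i^{s'})$ gives two.
- If neither holds, both outer branches and at least one inner branch change, and three changes suffice.

The minimum over all assignments is therefore $D_0+\mathrm{opt}$, where $D_0=r\big((q+1)(q+2)+q\big)=O(n^3)$.

**The likelihood.** There are $O(n^2)$ branches besides those of the forcing leaves, and $e^{O(n^2)}$ histories. By (9), the histories with every $\sigma_{u_j}\in\{\mathbf x^0,\mathbf x^1\}$ contribute

$$F_*^{qJ}\,t^{D_0+\mathrm{opt}}\,e^{\pm O(n^3)}.\tag{10}$$

All other histories contribute at most $F_*^{qJ}(1-c_1)^J$, because their remaining factors sum to at most one. This is negligible compared with (10), since $J=n^4W$. So (10) also describes $L$.

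Now resolve the multifurcations using new branches of length $t'$. With probability $1-O(nmt')$, no substitution occurs on any new branch. The likelihood thus changes by $O(nmt')$. Since $L\ge2^{-\mathrm{poly}(n)}$, a suitable $t'=2^{-\mathrm{poly}(n)}$ preserves (10) and gives a tree satisfying Assumption 2.

Lemma 7 gives $F_*^{qJ}$ within a factor $1+o(1)$. By (10), an estimate of $L$ within a factor $2^{W/4}$ then determines the integer $\mathrm{opt}$. Finally, $N=O(n^6W)$ and $p\delta>6$, so $N^{1-\delta}\le W/4$ for large $n$. ∎

### 4.6 Proof of Theorem 4

We use the following consequence of the quasi-linear PCP theorem [6] and the reductions in [20]. There are constants $k$ and $\delta_0>0$, and a polynomial-time map from 3-CNF formulas with $s$ clauses to graphs of degree at most $k$ on $n\le s\,\mathrm{polylog}(s)$ vertices, such that an estimate of the independence number $\alpha$ within $\delta_0n$ decides satisfiability.

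Take closed neighborhoods in this graph as the contexts. A site moves from $0$ to $1$ at rate $1/2$ if all its neighbors are $0$. All other rates equal $\beta\le1/2$. Let $\mathbf x=0^n$ and $\mathbf y=1^n$, so that $r=n$. We claim that

$$8^{-n}t^n\beta^{n-\alpha}\le p_t(\mathbf y\mid\mathbf x)\le4^nt^n\beta^{n-\alpha}.$$

For the lower bound, let the sites of a maximum independent set change before time $t/2$, and the other sites afterwards, with no further changes. These paths have probability at least $(t/2)^n2^{-\alpha}\beta^{n-\alpha}e^{-nt/2}$.

For the upper bound, mark each clock ring with a uniform variable, and make a change when the mark is at most the current rate. Call a site *costly* if it rings at least twice or has a mark at most $\beta$. These events are independent, with probabilities at most $t^2/2+\beta t\le2\beta t$.

To reach $\mathbf y$, every site that is not costly must ring once and change while all its neighbors are $0$. Such sites form an independent set $I$. Hence

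$$p_t(\mathbf y\mid\mathbf x)\le\sum_It^{|I|}(2\beta t)^{n-|I|},$$

which proves the claim.

An estimate within a factor $2^n$ thus determines $\alpha$ within $n\log16/\log(1/\beta)$. This is less than $\delta_0n$ for small $\beta$, proving NP-hardness. Running time $\exp(n^{1-\delta})\,\mathrm{poly}(n)$ would decide satisfiability in time $2^{o(s)}$, contradicting the exponential time hypothesis [14]. ∎

## 5. Conclusion

With short branches, the cost of a site-dependent likelihood is governed by local clustering of substitutions. Long sequences, many taxa and non-contiguous contexts cost only a polynomial factor. Evolution rarely produces enough clustering to be an obstacle, whereas worst-case instances are hard under arbitrarily weak CpG effects.

Three limits remain. First, the thresholds $g_0$ and $g_1$ are independent of $n$ and $m$, but our union bounds make them extremely small, and we do not claim that the algorithm is practical as analyzed. Second, the complexity for typical data on trees with long branches is open. Third, the reduction for Theorem 3 uses exponentially short branches. Theorem 4 gives hardness at constant branch length for general contexts, but we have not proved this for the CpG model.

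## References

[1] Bérard, J., Gouéré, J.-B. and Piau, D. (2008). Solvable models of neighbor-dependent substitution processes. *Math. Biosci.* 211.

[2] Borgs, C., Chayes, J., Kahn, J. and Lovász, L. (2013). Left and right convergence of graphs with bounded degree. *Random Structures Algorithms* 42.

[3] Chen, X., Feng, W., Guo, H., Zhang, X. and Zou, Z. (2024). Deterministic counting from coupling independence. arXiv:2410.23225.

[4] Cho, M., Gabai, B., Lin, Y.-H., Rodriguez, V. A., Sandor, J. and Yin, X. (2022). Bootstrapping the Ising model on the lattice. arXiv:2206.12538.

[5] Dennis, E., Kitaev, A., Landahl, A. and Preskill, J. (2002). Topological quantum memory. *J. Math. Phys.* 43.

[6] Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54.

[7] Felsenstein, J. (1981). Evolutionary trees from DNA sequences: a maximum likelihood approach. *J. Mol. Evol.* 17.

[8] Galanis, A., Goldberg, L. A., Guo, H. and Yang, K. (2021). Counting solutions to random CNF formulas. *SIAM J. Comput.* 50.

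[9] Galanis, A. and Štefankovič, D. (2026). Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.

[10] Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1.

[11] Helmuth, T., Lee, H., Perkins, W., Ravichandran, M. and Wu, Q. (2021). Approximation algorithms for the random-field Ising model. arXiv:2108.11889.

[12] Helmuth, T., Perkins, W. and Regts, G. (2020). Algorithmic Pirogov–Sinai theory. *Probab. Theory Related Fields* 176.

[13] Hwang, D. G. and Green, P. (2004). Bayesian Markov chain Monte Carlo sequence analysis reveals varying neutral substitution patterns in mammalian evolution. *Proc. Natl. Acad. Sci. USA* 101.

[14] Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

[15] Jensen, J. L. and Pedersen, A.-M. K. (2000). Probabilistic models of DNA sequence evolution with context dependent rates of substitution. *Adv. Appl. Probab.* 32.

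[16] Jojic, V., Jojic, N., Meek, C., Geiger, D., Siepel, A., Haussler, D. and Heckerman, D. (2004). Efficient approximations for learning phylogenetic HMM models from data. *Bioinformatics* 20.

[17] Mathews, J. and Schmidler, S. C. (2025). Importance sampling approximation of sequence evolution models with site-dependence. arXiv:2508.11461.

[18] Mathews, J. and Schmidler, S. C. (2025). Improved bounds for context-dependent evolutionary models using sequential Monte Carlo. arXiv:2511.07736.

[19] Moitra, A. (2019). Approximate counting, the Lovász local lemma, and inference in graphical models. *J. ACM* 66.

[20] Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

[21] Robinson, D., Jones, D., Kishino, H., Goldman, N. and Thorne, J. (2003). Protein evolution with dependence among codons due to tertiary structure. *Mol. Biol. Evol.* 20.

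[22] Roch, S. (2006). A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 3.

[23] Sankoff, D. (1975). Minimal mutation trees of sequences. *SIAM J. Appl. Math.* 28.

[24] Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.

[25] Siepel, A. and Haussler, D. (2004). Phylogenetic estimation of context-dependent substitution rates by maximum likelihood. *Mol. Biol. Evol.* 21.

[26] van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152.

## Appendix A. Results for the Approximation Algorithm

### A.1 Proof of Lemma 3

Let $\sigma$ attain (4). Split the cells where $\sigma\ne\sigma^*$ into components under the parent–child relation at a fixed site. For a component $E$, let $E^+$ consist of $E$ and its child cells. The sets $E^+$ are disjoint, and $M(\sigma)$ agrees with $M^*$ outside their union.

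Replacing $\sigma^*$ by $\sigma$ on $E$ cannot lower the total cost, so $h^*(E^+)\le h_\sigma(E^+)$. Every cell of $E$ has two children, so $|E^+\setminus E|=|E|+1$. Each cell of $E^+\setminus E$ is a change in at least one of the two histories. Therefore

$$|E^+|\le2\big(h^*(E^+)+h_\sigma(E^+)\big)\le4h_\sigma(E^+).$$

Given a connected set $S$, form $S'$ by adding every $E^+$ that meets it. Then $S'$ is connected, and

$$h^*(S)\le h_\sigma(S'),\qquad|S'|\le|S|+4h_\sigma(S').$$

Combining these bounds with $h_\sigma(S')\le|S'|/200+\kappa$ gives

$$h^*(S)\le\frac{|S|}{196}+\frac{50\kappa}{49}.$$

For $B=1,2,\dots$, test whether every connected set of at most $B$ cells has $h^*\le B/96$. Stop at the first success. The last display shows that the test succeeds once $B\ge192\kappa$. Each test takes $Ne^{O(B)}$ steps.

Finally, a walk around a spanning tree covers any connected set $S$ with fewer than $2|S|$ visits. Cut the walk into at most $2|S|/B+1$ segments, each with at most $B$ cells. Each segment costs at most $B/96$, which proves (8). ∎

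### A.2 Proof of Lemma 4

Write $X=X(\omega)$. Since $\Delta(\omega)\subseteq X$, the configurations $\omega_l$ and $\omega$ agree on $\bar\Gamma_l$. On any clique of cells, $\omega_l$ therefore agrees with $\omega$ or with $\omega^*$. The requirement $R\supseteq M(\sigma)$ involves only a cell and its parent, so $\omega_l$ is an augmented history. Likewise, gluing augmented histories supported on disjoint, nonadjacent sets gives an augmented history.

The operation that forms $X$ from $\Delta$ preserves unions, and it adds only connected sets that touch $\Delta$. Thus $X(\omega_l)\subseteq\Gamma_l$ and $\bigcup_lX(\omega_l)=X$, which gives $X(\omega_l)=\Gamma_l$. The same observation shows that restriction and gluing are inverse operations.

By construction, no cell of $M^*\setminus X$ is adjacent to $X$. Moreover $R\setminus X=M^*\setminus X$. Each block of $R$ or of $M^*$ therefore lies inside one $\Gamma_l$, or else is disjoint from $\bar X$. In the second case it is a block of both sets and has the same factor in (2), so it cancels in $P(\omega)/P(\omega^*)$.

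Each root factor depends on a clique, which meets at most one $\Gamma_l$. Group the uncanceled factors by $l$. The $l$th group depends only on the restriction of $\omega$ to $\bar\Gamma_l$. Applying the same decomposition to $\omega_l$ shows that this group equals $P(\omega_l)/P(\omega^*)$. Summing over $\omega$ gives $L=P(\omega^*)Z(V)$. ∎

### A.3 Proof of Lemma 6

Let $I$ be a block at $v$ with $|I|<K$. Consider the $(2a)^{|I|}$ states that record its letters and which of its clocks have rung. Let $\Pi$ be the sum of the $|I|$ single-ring transition matrices. Then $q_I$ is an entry of

$$\sum_{j\ge0}t_v^j\,\Pi^j/j!.$$

The entries of $\Pi^j$ lie in $[0,K^j]$. For $j_0\ge K$, the terms with $j>j_0$ therefore sum to at most $t_v^{|I|}2^{-j_0}e^{2K}$. By (3), truncating at $j_0=O(K+\log(N/\zeta))$ gives a rational approximation within $e^{\pm\zeta/(2N)}$.

If $X(\omega)=\Gamma$, then $P(\omega)/P(\omega^*)$ involves at most $2|\Gamma|$ block factors, all inside $\Gamma$, and $O(|\Gamma|)$ rational root factors. To compute $w(\Gamma)$, enumerate the at most $(2a)^{|\Gamma|}$ modifications of $\omega^*$ on $\Gamma$. Their validity, and the condition $X(\omega)=\Gamma$, can be checked on $\bar\Gamma$.

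Finally, every block $I$ of $M^*$ has $|I|\le h^*(I)$, so (8) gives $|I|\le B<K$. Hence (2) yields $P(\omega^*)$ from at most $N$ block computations. ∎

## Appendix B. Results for the Lower Bound

### B.1 Proof of Lemma 7

We have $d_H(\mathbf x,\mathbf y^{\mathtt C})+d_H(\mathbf x,\mathbf y^{\mathtt G})\ge r$, with equality exactly on $\mathcal X=\mathtt C\{\mathtt C,\mathtt G\}^r\mathtt G$. By (9), the value of $F$ outside $\mathcal X$ is at most $te^{O(n)}$ times any value inside it. It remains to compare sequences $\mathbf x\in\mathcal X$.

Let $U_1,\dots,U_r$ be independent uniform variables. On the way to $\mathbf y^{\mathtt C}$, change the interior $\mathtt G$'s in increasing order of $U_i$. Each change gains a factor $\lambda$ unless its left neighbor is an interior $\mathtt G$ that changes later.

On the way to $\mathbf y^{\mathtt G}$, change the interior $\mathtt C$'s in decreasing order of $U_i$. Each change gains a factor $\lambda$ unless its right neighbor is an interior $\mathtt C$ that changes later.

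The two orders use disjoint sets of variables. Strand symmetry gives $\gamma(\mathtt C;\mathtt G)=\gamma(\mathtt G;\mathtt C)=:\gamma_0$. Therefore

$$\Psi(\mathbf x,\mathbf y^{\mathtt C})\,\Psi(\mathbf x,\mathbf y^{\mathtt G})=(\gamma_0\lambda)^r\,\mathbb E\,\lambda^{-\mathrm{des}(E)},\tag{11}$$

where

$$E=\{1\le i<r:x_i=x_{i+1}\},\qquad\mathrm{des}(E)=\#\{i\in E:U_i>U_{i+1}\}.$$

Adding a new index $i$ to $E$ multiplies the expectation by $1+(\lambda^{-1}-1)\pi$. Here $\pi$ is the probability that $U_i>U_{i+1}$ under the law tilted by $\lambda^{-\mathrm{des}(E)}$. Exchanging $U_i$ and $U_{i+1}$ changes $\mathrm{des}(E)$ by at most two, so

$$\pi\ge\frac1{1+\max\{\lambda^2,\lambda^{-2}\}}.$$

The multiplier is thus bounded away from one. It exceeds one if $\lambda<1$, and is less than one if $\lambda>1$.

For $\lambda<1$, the maximizers of (11) are therefore the two sequences with constant interior. For $\lambda>1$, they are the two with alternating interior. Call them $\mathbf x^0,\mathbf x^1$. Every other sequence loses a constant factor, and by (9) this gap persists for $F$ when $r$ is large.

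Reverse complementation preserves the rates (5) and exchanges $\mathbf y^{\mathtt C}$ with $\mathbf y^{\mathtt G}$. Since $r$ is odd, it also exchanges $\mathbf x^0$ with $\mathbf x^1$. Hence $F(\mathbf x^0)=F(\mathbf x^1)$ exactly.

At the maximizers, the expectation in (11) equals one if $\lambda>1$. If $\lambda<1$, it is the descent generating function of a uniform permutation of $r$ elements, evaluated at $1/\lambda$. The recurrence for Eulerian numbers computes this in polynomial time. Together with (9), this gives the stated approximation to $F_*$. ∎
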